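# Differential Stability of Lipschitz Programs with Degenerate Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal value function $V$ of a program with locally Lipschitz objective and inequality constraints, $C^1$ equality constraints and a compact convex constraint set. The parameters include the right-hand sides. We replace the rank condition of Shi and Ma by a weaker integrability condition. It holds automatically for analytic or quasianalytic equality constraints over a semialgebraic set, and for almost every linear perturbation of $C^{1,1}$ equality constraints. Under this condition the truncations of $V$ have bounded variation. Their derivative is exactly an integrable Lagrange multiplier plus a singular multiplier times a singular measure, and both multipliers are common to all optimal solutions. Where $V$ is directionally Lipschitz, the estimates of Shi and Ma become equalities for suitable subsets of the multipliers. If there are more variables than equations, bounded variation can fail in every non-quasianalytic Denjoy–Carleman class.

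## Section 1 Introduction

The problem studied here is

$$
\begin{aligned}
\mathrm P_w:\qquad \min\ & f(x,t)\\
\text{s.t. }& x\in C,\\
& g_i(x,t)+u_i\le 0,\quad i=1,\dots,p,\\
& h_j(x,t)+u_j=0,\quad j=p+1,\dots,q .
\end{aligned}
$$

Throughout, $C\subset\mathbb R^n$ is compact and convex, $f$ and the $g_i$ are locally Lipschitz on $\mathbb R^n\times\mathbb R^m$, and $H=(h_{p+1},\dots,h_q)$ is of class $C^1$. Put $r=q-p$. The parameter is $w=(t,u)\in\mathbb R^k$, $k=m+q$. We write $S(w)$ for the feasible set and

$$V(w)=\min\{f(x,t)\mid x\in S(w)\},\qquad M(w)=\{x\in S(w)\mid f(x,t)=V(w)\},$$

with $V(w)=+\infty$ if $S(w)=\emptyset$. The epigraph $E$ of $V$ is closed.

**Remark** Shi and Ma [1] take $u=0$. We keep $u$, as in [4], because their estimate of the generalized gradient needs it. For $f=x$, $g_1=(x-t)^2$ and $C=[-1,1]$, we have $V(t,0)=t$ near $0$, although there is no normal multiplier.

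Following Auslender [2], Gauvin and Dubeau [3], Rockafellar [4] and Gollan [5], Theorems 4.1 and 4.3 of [1] bound directional derivatives of $V$ by multipliers. They also enclose its generalized gradient in the closed convex hull of the sums of normal and singular multipliers. Their hypothesis, the *A-constraint qualification*, is that $\nabla_xH$ has rank $r$ at the optimal solutions considered, which lie in $\operatorname{int}C$. Such inclusions are known without a rank condition [4], [6], [7]. They have been refined by limiting [8], enhanced [9] and directional multipliers [10], [11], [12]. They remain one-sided, and when the rank drops the singular multipliers contain a line and may fill the whole space. Bolte, Pauwels and Traoré [13] obtain an exact formula along curves, assuming Robinson's qualification and definability of all the data.

We obtain an exact formula for arbitrary Lipschitz $f$ and $g_i$, allowing the rank to drop and $V$ to be discontinuous. Section 2 introduces the integrability condition and verifies it in two general cases. Section 3 contains the optimality conditions. Section 4 proves the formula (Theorem 4.1), the exact version of the estimates of [1] (Theorem 4.2), and two results on sharpness. To our knowledge, none of the earlier works gives bounded variation of $V$, or integrability of multipliers, for Lipschitz data with degenerate equality constraints.

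Several ideas come from elsewhere. Theorem 2.1 uses the selection argument behind Ioffe's Sard theorem [14], and its integrability statement extends a one-parameter result of Daniilidis and Drusvyatskiy [15]. Theorem 2.2 combines linear perturbations, as in [16], with covering estimates of the kind used in Yomdin's quantitative Sard theory [17]. Theorem 4.2 is modelled on Clarke's gradient formula [6] and on its extension to stratifiable functions [18].

## Section 2 Stability

This section concerns only $H$ and $C$. Put $v=(t,u_{p+1},\dots,u_q)\in\mathbb R^s$, $s=m+r$, and

$$Z(v)=\{x\in C\mid h_j(x,t)+u_j=0,\ j=p+1,\dots,q\}.$$

With $N_C$ the normal cone, define for $x\in C$

$$\sigma(x,t)=\min_{|\lambda|=1}\operatorname{dist}\big(0,\nabla_xH(x,t)^T\lambda+N_C(x)\big).$$

This function is lower semicontinuous. For $x\in\operatorname{int}C$, it is positive exactly when $\nabla_xH$ has rank $r$. If $\lambda\neq0$ and $0\in\nabla_xH^T\lambda+N_C(x)$, we call $\chi=(\nabla_tH^T\lambda,\lambda)\in\mathbb R^s$ a *critical vector* at $(x,t)$.

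For a compact set $K\subset\mathbb R^n\times\mathbb R^m$ put

$$\ell(v)=\max\{1/\sigma(x,t)\mid x\in Z(v),\ (x,t)\in K\},\qquad \Sigma=\{v\mid \ell(v)=\infty\}.$$

We set $\ell(v)=0$ if there is no such $x$, or if $r=0$. Then $\ell$ is upper semicontinuous with compact support, and $\Sigma$ is compact.

Let $\Sigma_i$ be the set of $v$ for which some $x\in Z(v)$ with $(x,t)\in K$ has a critical vector with $\chi_i=0$. Let $\pi_i$ be the projection that deletes the $i$-th coordinate, and $\mathcal H^d$ the Hausdorff measure.

**Definition 2.1** The *integrable constraint qualification* (ICQ) holds on $K$ if:

(I1) $\ell$ is integrable on $\mathbb R^s$;

(I2) $\mathcal H^{s-1}(\Sigma)<\infty$;

(I3) $\pi_i\Sigma_i$ is Lebesgue null in $\mathbb R^{s-1}$ for $i=1,\dots,s$.

If $\sigma>0$ on $M(w_0)\times\{t_0\}$, then $\ell$ is bounded and $\Sigma=\emptyset$ for a small compact neighbourhood $K$ of this set. So the A-constraint qualification implies ICQ on such a neighbourhood.

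"Definable" refers to a fixed o-minimal structure [19]. Semialgebraic sets and analytic functions restricted to compact cubes are definable in one such structure. We use definable choice, cell decomposition and the monotonicity theorem with parameters.

**Theorem 2.1** Let $K$ be definable, and let $H$ and $C\times\mathbb R^m$ be definable on a neighbourhood of $K$. Then ICQ holds on $K$.

**Proof** On the bounded definable set $\{\ell>0\}$ choose definable maps $x(v)\in Z(v)$, $\lambda(v)$ and $\mathbf n(v)\in N_C(x(v))$ with

$$|\lambda|=1,\qquad |\nabla_xH^T\lambda+\mathbf n|=1/\ell(v).$$

The map $x(\cdot)$ is $C^1$ on an open subset of full measure. There $\mathbf n^TDx=0$, since $x(\cdot)$ takes its values in $C$. Differentiate the equality constraints in the direction $(0,\lambda(v))$, and let $\dot x$ be the derivative of $x$ in this direction. We get $(\nabla_xH^T\lambda+\mathbf n)\cdot\dot x=-1$. Hence $\ell\le\|Dx\|$ almost everywhere.

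On each line parallel to an axis, each component of $x(\cdot)$ is bounded and has a uniformly bounded number of intervals of monotonicity. By Fubini's theorem $\|Dx\|$ is integrable, which gives (I1).

The set $\Sigma$ is therefore bounded, definable and null. It has dimension at most $s-1$, which gives (I2).

If $s=1$, then $\Sigma_1=\emptyset$. Let $s>1$ and suppose that $\pi_i\Sigma_i$ is not null. On some open subset of $\mathbb R^{s-1}$ we can choose $C^1$ maps $v(y)$ and $x(y)\in Z(v(y))$, with $\pi_iv(y)=y$, and critical vectors $\chi(y)$ with $\chi_i=0$. Differentiating the equality constraints and multiplying by $\lambda$ gives $\chi^TDv=0$. Since $\chi_i=0$ and $\pi_iv(y)=y$, this means $\chi=0$, a contradiction. ■

If $K\subset\operatorname{int}C\times\mathbb R^m$, the hypothesis on $C$ is automatic.

**Theorem 2.2** Let $\nabla H$ be locally Lipschitz, and let $C$ be any compact convex set. For almost every $r\times n$ matrix $A$, the map $H(x,t)+Ax$ satisfies ICQ on every compact set.

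**Proof** We may assume $r\ge1$. By exhaustion it suffices to take $K=C\times T$ with $T$ a cube, and $A$ in a fixed ball. The letter $L$ denotes constants independent of $A$ and $\delta$.

Let $P$ be the projection onto $C$, let $Y\subset\mathbb R^n$ be a large ball, and put $\Xi=Y\times T\times\{\lambda\mid|\lambda|=1\}$. For $\xi=(y,t,\lambda)\in\Xi$ write $x=Py$, $\mathbf n=y-Py$, and

$$R_A(\xi)=(\nabla_xH(x,t)+A)^T\lambda+\mathbf n,$$
$$\psi_A(\xi)=(t,-H(x,t)-Ax),\qquad \chi(\xi)=(\nabla_tH(x,t)^T\lambda,\lambda).$$

The maps $R_A$ and $\psi_A$ are uniformly Lipschitz, and $|\chi|\ge1$. For $0<\delta\le1$, every $v$ with $\ell(v)\ge1/\delta$ equals $\psi_A(\xi)$ for some $\xi$ with $|R_A(\xi)|\le\delta$.

For two points $\xi,\xi'$ we have $\mathbf n\cdot(x'-x)\le0\le\mathbf n'\cdot(x'-x)$. Thus $|\mathbf n\cdot(x'-x)|\le|y'-y|^2$, and Taylor's formula gives

$$|\chi(\xi)\cdot(\psi_A(\xi')-\psi_A(\xi))|\le|R_A(\xi)|\,|\xi'-\xi|+L|\xi'-\xi|^2. \tag{1}$$

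For each dyadic $\delta\le1$, cover $\Xi$ by at most $L\delta^{-(n+s-1)}$ pieces of diameter at most $\delta$, and mark a point $\xi_l$ in each. Let $J_\delta(A)$ count the pieces with $|R_A(\xi_l)|\le L_1\delta$. Here $L_1$ is fixed so that every piece meeting $\{|R_A|\le\delta\}$ is counted.

The map $A\mapsto A^T\lambda$ is an orthogonal projection onto $\mathbb R^n$. So each piece is counted for a set of matrices of measure at most $L\delta^n$, and

$$\int J_\delta(A)\,dA\le L\delta^{1-s}. \tag{2}$$

By (1), the image under $\psi_A$ of a counted piece lies in a ball of radius $L\delta$ and in a slab of width $L\delta^2$. Hence $\{\ell\ge1/\delta\}$ has measure at most $L\delta^{s+1}J_\delta(A)$. By (2), the sum $\sum_\delta\delta^sJ_\delta(A)$ is finite for almost every $A$. This proves (I1).

By Fatou's lemma, for almost every $A$ there is a sequence $\delta\to0$ along which $\delta^{s-1}J_\delta(A)$ is bounded. The images of the counted pieces cover $\Sigma$, which proves (I2).

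Finally let $s>1$. Consider a piece containing a point $\xi$ with $R_A(\xi)=0$ and $\chi_i(\xi)=0$. By (1) at $\xi$, its image under $\pi_i\psi_A$ has $(s-1)$-dimensional measure at most $L\delta^s$. So $\pi_i\Sigma_i$ has measure at most $L\delta^sJ_\delta(A)$, which tends to $0$ along the sequence. ■

## Section 3 Optimality conditions

The symbol $\partial$ applied to a function denotes Clarke's generalized gradient. For $x\in S(w)$ and $\lambda_0\ge0$, let $\Lambda_{\lambda_0}(x,w)$ be the set of $\zeta=(\eta,\lambda)\in\mathbb R^m\times\mathbb R^q$ such that

$$\lambda_i\ge0,\qquad \lambda_i\,(g_i(x,t)+u_i)=0,\qquad i\le p,$$

$$(0,\eta)\in\lambda_0\partial f(x,t)+\sum_{i\le p}\lambda_i\partial g_i(x,t)+\sum_{j>p}\lambda_j\nabla h_j(x,t)+N_C(x)\times\{0\}.$$

Up to the order of coordinates, $\Lambda_1$ and $\Lambda_0$ are the sets of normal and singular multipliers of [1].

A vector $\nu$ is a *Fréchet normal* to $E$ at $z$ if $\nu\cdot(z'-z)\le o(|z'-z|)$ for $z'\in E$. The next two lemmas are standard.

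**Lemma 3.1** Let $(\zeta,-\lambda_0)$ be a Fréchet normal to $E$ at $(w,c)$. For every $x\in S(w)$ with $f(x,t)\le c$,

$$\lambda_0\ge0,\qquad \lambda_0(c-f(x,t))=0,\qquad \zeta\in\Lambda_{\lambda_0}(x,w).$$

**Proof** The locally Lipschitz map

$$\Psi(x',t',\kappa,\kappa_0)=\big(t',\,-g(x',t')-\kappa,\,-H(x',t'),\,f(x',t')+\kappa_0\big)$$

sends $C\times\mathbb R^m\times\mathbb R_+^p\times\mathbb R_+$ into $E$. It takes the value $(w,c)$ at a point $\omega_0$ whose first components are $(x,t)$. For each $\varepsilon>0$, the function $-(\zeta,-\lambda_0)\cdot\Psi+\varepsilon|\cdot-\omega_0|$ has a local minimum on this convex set at $\omega_0$. Apply Fermat's rule and the sum rule, and let $\varepsilon\to0$. ■

**Lemma 3.2** Let $\phi$ be locally Lipschitz.

(1) Put $W(v,b)=\min\{\phi(x,v,b)\mid x\in Z(v)\}$. Suppose that $W(v,b)$ is finite and that $1/\sigma\le\ell_0<\infty$ at every minimizer. Then $W$ is Lipschitz near $(v,b)$. If it is differentiable there, then $|\nabla W(v,b)|\le L(1+\ell_0)$, where $L$ depends only on a Lipschitz constant of $\phi$ and a bound for $\nabla_tH$.

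(2) Let $\phi(x,v)\ge|v_i-\theta|$ for some $\theta\in\mathbb R$, and put

$$\alpha(y)=\min\{\phi(x,v)\mid\pi_iv=y,\ x\in Z(v)\}.$$

If $\alpha(y)$ is finite and no minimizer has a critical vector with $\chi_i=0$, then $\alpha$ is Lipschitz near $y$.

**Proof** A $C^1$ change of variables shows that the normals to the graph of $Z$ are the vectors

$$(\nabla_xH^T\lambda+\mathbf n,\ \nabla_tH^T\lambda,\ \lambda),\qquad \mathbf n\in N_C(x).$$

These are also the horizon subgradients of the sum $F$ of $\phi$ and the indicator of the graph.

By [7, Theorem 10.13 and Corollary 10.14], the marginal function of $F$ is locally Lipschitz if, at each minimizer, no nonzero horizon subgradient vanishes in all the minimized variables. This holds in both cases. The same theorem shows that $(0,\nabla W)$ is a subgradient of $F$ at a minimizer. Thus $|\nabla_xH^T\lambda+\mathbf n|$ is at most the Lipschitz constant of $\phi$, which bounds $|\lambda|$ and gives the estimate. ■

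We also use the following facts from geometric measure theory.

**Lemma 3.3** ([20, 2.10.25 and 4.5.11], [21, Theorems 2.91, 3.59 and 3.108]) Let $O\subset\mathbb R^{k+1}$ be open and $\mathcal H^k(\partial E\cap O)<\infty$. Then $E$ has finite perimeter in $O$. Its reduced boundary $\partial^*E\subset\partial E$ and outer unit normal $\nu$ have the following properties in $O$.

(1) The measure $D1_E$ is $-\nu\mathcal H^k$ restricted to $\partial^*E$. At each $z\in\partial^*E$, the blow-ups of $E$ converge locally in measure to the half-space with outer normal $\nu(z)$. In particular, a unit Fréchet normal at $z$ must equal $\nu(z)$.

(2) The area formula holds on $\partial^*E$ for the projection along the $i$-th axis, with Jacobian $|\nu_i|$.

(3) Almost every line parallel to the $i$-th axis meets $\partial E\cap O$ in a finite set. The restriction of $1_E$ to such a line jumps at each point of $\partial^*E$ on it where $\nu_i\ne0$.

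## Section 4 Differential stability

Let $U\subset\mathbb R^k$ be bounded and open, let $a\in\mathbb R$, and put $V_a=\min(V,a)$. Our hypothesis is:

**(H)** ICQ holds on a compact set $K$ whose interior contains every $(x,t)$ with $x\in S(w)$, $f(x,t)\le a$ and $w=(t,u)\in\operatorname{cl}U$.

Suppose that $V(w_0)$ is finite and that ICQ holds on a compact neighbourhood of $M(w_0)\times\{t_0\}$. By compactness, (H) then holds for a small ball $U$ about $w_0$ and some $a>V(w_0)$.

**Theorem 4.1** Under (H), $V_a$ has bounded variation in $U$. There are disjoint Borel sets $G_1,G_0\subset\{w\in U\mid V(w)<a\}$ with the following properties.

(1) $G_1$ has full Lebesgue measure in $\{w\in U\mid V(w)<a\}$. At every $w\in G_1$ the function $V$ is differentiable, and

$$\zeta_1(w):=\nabla V(w)\in\bigcap_{x\in M(w)}\Lambda_1(x,w).$$

Moreover, $\zeta_1$ is integrable on $G_1$.

(2) $G_0$ is Lebesgue null. It carries a finite measure $\mu\ge0$ and a Borel field of unit vectors

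$$\zeta_0(w)\in\bigcap_{x\in M(w)}\Lambda_0(x,w).$$

(3) For every Borel set $B\subset U$,

$$DV_a(B)=\int_{B\cap G_1}\zeta_1\,dw+\int_{B\cap G_0}\zeta_0\,d\mu. \tag{3}$$

**Proof** Write points of $\mathbb R^{k+1}$ as $z=(w,c)$, or as $z=(v,b)$ with $b=(u_1,\dots,u_p,c)$. Put

$$\omega(x,z)=\max\{f(x,t)-c,\ g_1(x,t)+u_1,\ \dots,\ g_p(x,t)+u_p\},$$
$$W(z)=\min_{x\in Z(v)}\omega(x,z).$$

Let $e$ be the vector with $v$-component $0$ and $b$-component $(-1,\dots,-1,1)$. Then

$$E=\{W\le0\},\qquad W(z+\tau e)=W(z)-\tau. \tag{4}$$

Let $O=U\times(-\infty,a)$. The set $E\cap O$ is bounded. By (H) and compactness there is $\varepsilon>0$ such that

$$z\in O,\quad x\in Z(v),\quad \omega(x,z)\le\varepsilon\quad\Longrightarrow\quad(x,t)\in K. \tag{5}$$

*Step 1: the boundary has finite measure.* Let $z\in E\cap O$ with $v\notin\Sigma$. By (5) and Lemma 3.2(1), $W$ is Lipschitz near $z$, and $|\nabla W(z)|\le L(1+\ell(v))$ if the gradient exists.

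By (4), the part of $\partial E\cap O$ with $v\notin\Sigma$ is therefore a locally Lipschitz graph in the direction $e$, over a bounded open subset of $\{c=0\}$. It has finite area by (I1). Almost every point of this graph belongs to $\partial^*E$ and is a point of differentiability of $W$. At such a point $\nabla W\neq0$ is a Fréchet normal.

The rest of $\partial E\cap O$ lies in the product of $\Sigma$ and a bounded box. It has finite $\mathcal H^k$ measure by (I2). Thus Lemma 3.3 applies.

*Step 2: at almost every point of $\partial^*E\cap O$, the vector $\nu$ is a Fréchet normal.* Only points with $v\in\Sigma$ remain. The projection of $\Sigma\times\mathbb R^{p+1}$ along any $b$-axis is null. So by Lemma 3.3(2), at almost every such point $\nu_i\neq0$ for some $v$-coordinate $i$.

Fix $i$ and write $v=(y,\tau)$ with $\tau=v_i$. Consider the Borel set of points with $v\in\Sigma$ and $\nu_i\ne0$ at which $\nu$ is not a Fréchet normal. By Lemma 3.3(2), it suffices to show that its projection onto the $(y,b)$-space is null. This projection is measurable, so we may argue for almost every $y$ and then for almost every $b$.

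For rational $\theta$, $\gamma>0$ and $b_0$, put

$$\phi(x,y',\tau')=|\tau'-\theta|+\big(\omega(x,y',\tau',b_0)-\gamma\big)^+,$$
$$\alpha(y')=\min\{\phi(x,y',\tau')\mid \tau'\in\mathbb R,\ x\in Z(y',\tau')\}.$$

By (I2), (I3) and Rademacher's theorem, almost every $y$ has three properties:

- only finitely many $\tau$ satisfy $(y,\tau)\in\Sigma$;
- $y\notin\pi_i\Sigma_i$;
- each of the countably many functions $\alpha$ that is Lipschitz near $y$ is differentiable at $y$.

Fix such a $y$. For $(y,\tau)\in\Sigma$, let $W^-(b)$ and $W^+(b)$ be the lower limits of $W(y,\tau',b)$ as $\tau'\uparrow\tau$ and as $\tau'\downarrow\tau$. Each is Lipschitz in $b$ or identically $+\infty$, and each inherits the translation identity in (4). Hence $W^\pm(b)\ne0$ for almost every $b$.

Take such a $b$ for which the line through $(y,b)$ also satisfies Lemma 3.3(3). Let $z=(y,\tau,b)\in\partial^*E\cap O$ with $(y,\tau)\in\Sigma$ and $\nu_i\ne0$. An open interval of the line adjacent to $z$ misses $E$. Assume it is on the left; the other case is symmetric. Then $W^-(b)>0$. Choose $\rho>0$ and a rational $\gamma\in(0,\varepsilon/2)$ with

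$$W(y,\tau',b)\ge4\gamma\qquad\text{for }\tau-\rho\le\tau'<\tau .$$

Choose rational $b_0$ and $\theta$ with $|b_0-b|<\gamma/2$ and $0<\tau-\theta<\min(\gamma,\rho/2)$. Note that $\omega$ is 1-Lipschitz in $b$.

We compute $\alpha(y)$. If $\tau-\rho\le\tau'<\tau$, the second term of $\phi$ exceeds $\tau-\theta$. If $\tau'<\tau-\rho$ or $\tau'>\tau$, the first term does. Since $z\in E$, the value $\tau-\theta$ is attained at $\tau'=\tau$. Thus $\alpha(y)=\tau-\theta$, and every minimizer has $\tau'=\tau$ and $\omega(x,z)\le2\gamma$.

By (5) the minimizers lie in $K$. Since $y\notin\pi_i\Sigma_i$, Lemma 3.2(2) shows that $\alpha$ is Lipschitz near $y$. It is therefore differentiable at $y$.

Now let $(y',\tau',b')\in E$ with $\tau'>\theta$ and $|b'-b|<\gamma/2$. Some $x'\in Z(y',\tau')$ has $\omega(x',y',\tau',b_0)\le\gamma$, so $\alpha(y')\le\tau'-\theta$. Consequently

$$\tau'-\tau\ge\alpha(y')-\alpha(y)=\nabla\alpha(y)\cdot(y'-y)+o(|y'-y|).$$

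So $(\nabla\alpha(y),-1,0)$ is a Fréchet normal at $z$. By Lemma 3.3(1) it is a positive multiple of $\nu(z)$. This completes Step 2.

*Step 3: the formula.* By Lusin's theorem, choose a set $\Gamma\subset\partial^*E\cap O$ of full measure that is a countable union of compact sets on which $\nu$ is continuous. We require that $\nu=(\zeta,-\lambda_0)$ be a Fréchet normal at every point of $\Gamma$, and that $W$ be differentiable at the points of $\Gamma$ with $v\notin\Sigma$.

Since $a-V_a(w)=\int_{-\infty}^a1_E(w,c)\,dc$, Lemma 3.3(1) shows that $V_a$ has bounded variation and that

$$DV_a(B)=\int_{\Gamma\cap(B\times\mathbb R)}\zeta\,d\mathcal H^k. \tag{6}$$

Split $\Gamma$ into $\Gamma_0=\{\lambda_0=0\}$ and $\Gamma_1=\{\lambda_0>0\}$.

Let $G_0$ be the projection of $\Gamma_0$ onto $U$. It is null by Lemma 3.3(2). If $(w,c)\in E$ and $c<c'$, then $E+(0,c'-c)\subset E$, so a Fréchet normal at $(w,c')$ is also one at $(w,c)$. By Lemma 3.3(1), the value of $\zeta$ on $\Gamma_0$ therefore depends only on $w$. Call it $\zeta_0(w)$; it is Borel by the choice of $\Gamma$. Let $\mu$ be the image of $\mathcal H^k|\Gamma_0$ under the projection. Lemma 3.1 gives (2), and $\Gamma_0$ contributes the second term of (3).

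On $\Gamma_1$, Lemma 3.1 gives $c=V(w)$. Let $G_1$ be the set of $w\notin G_0$ with $v\notin\Sigma$ and $(w,V(w))\in\Gamma_1$. By Step 1, $G_1$ has full measure in $\{w\in U\mid V(w)<a\}$.

For $w\in G_1$, the function $W$ is differentiable at $(w,V(w))$, and its gradient is a positive multiple of $(\zeta,-\lambda_0)$. Since $E=\{W\le0\}$ is an epigraph, $V$ is differentiable at $w$ with gradient $\zeta/\lambda_0$. Lemma 3.1 gives the inclusion in (1). By the area formula, $\Gamma_1$ contributes the first term of (3), and $\int_{G_1}|\zeta_1|\,dw\le\mathcal H^k(\Gamma_1)<\infty$. ■

Theorems 2.1 and 2.2 give at once:

**Corollary 4.1** The conclusions of Theorem 4.1 hold for all locally Lipschitz $f,g_i$, all bounded open $U$ and all $a$, with no constraint qualification, in each of these cases:

(1) $C$ is semialgebraic, and $H$ is analytic or is $C^1$ and semialgebraic;

(2) $H(x,t)=H_0(x,t)+Ax$, where $\nabla H_0$ is locally Lipschitz and $A$ lies outside a null set depending only on $H_0$ and $C$.

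**Remark** The measure $\mu$ need not come from jumps. Let $\kappa$ be the Cantor function, and let $\gamma:[0,2]\to[0,1]$ be the Lipschitz inverse of $u\mapsto u+\kappa(u)$. For $C=[0,2]$, $f=x$ and $g_1=-\gamma$, we get $V(u)=u+\kappa(u)$ on $(0,1)$. Here $\mu$ is the Cantor measure.

We turn to estimates at a given parameter $w_0$, where $V(w_0)$ is finite. Put $z_0=(w_0,V(w_0))$, and let $T_E$ and $N_E$ be Clarke's tangent and normal cones at $z_0$. As usual,

$$V^\uparrow(w_0;d)=\inf\{\beta\mid(d,\beta)\in T_E\},\qquad\partial V(w_0)=\{\zeta\mid(\zeta,-1)\in N_E\}.$$

We also use

$$V^\circ(w_0;d)=\limsup_{\substack{(w,c)\to z_0,\ (w,c)\in E\\ d'\to d,\ \tau\downarrow0}}\frac{V(w+\tau d')-c}{\tau},$$

which majorizes the upper Dini derivative $V^+(w_0;d)$. The function $V$ is *directionally Lipschitz* at $w_0$ if $V^\circ(w_0;d)<+\infty$ for some $d$.

Call $E$ *thick* at $z_0$ if every point of $E$ near $z_0$ is a limit of interior points of $E$. This holds if $V$ is continuous near $w_0$. By the implicit function theorem, it also holds if $\nabla_xH$ has rank $r$ on a subset of $\operatorname{int}C\times\mathbb R^m$ that is dense in $C\times\mathbb R^m$.

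Assume (H) with $w_0\in U$ and $V(w_0)<a$. Delete any Lebesgue null set from $G_1$, and any $\mu$-null set from $G_0$. For example, any $\mathcal H^{k-1}$-null set may be deleted from $G_0$. Put

$$\nu(w)=\frac{(\zeta_1(w),-1)}{\sqrt{1+|\zeta_1(w)|^2}}\quad\text{on }G_1,\qquad \nu(w)=(\zeta_0(w),0)\quad\text{on }G_0.$$

Let $\mathcal N$ be the compact set of limits of $\nu(w_l)$ with $w_l\to w_0$ and $V(w_l)\to V(w_0)$. Define

$$\Lambda_1^*=\{\zeta/\lambda_0\mid(\zeta,-\lambda_0)\in\mathcal N,\ \lambda_0>0\},$$
$$\Lambda_0^*=\{0\}\cup\{\tau\zeta\mid(\zeta,0)\in\mathcal N,\ \tau>0\}.$$

**Theorem 4.2** Under these assumptions, with $\sup\emptyset=-\infty$:

(1) $\Lambda_i^*\subset\bigcup_{x\in M(w_0)}\Lambda_i(x,w_0)$ for $i=0,1$.

(2) $V^\circ(w_0;d)<+\infty$ if and only if $E$ is thick at $z_0$ and $\zeta\cdot d<0$ for every nonzero $\zeta\in\Lambda_0^*$. In that case

$$V^+(w_0;d)\le V^\circ(w_0;d)=\sup_{\zeta\in\Lambda_1^*}\zeta\cdot d .$$

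(3) If $V$ is directionally Lipschitz at $w_0$, then

$$\partial V(w_0)=\operatorname{co}\Lambda_1^*+\operatorname{co}\Lambda_0^* .$$

Moreover, $V^\uparrow(w_0;d)=\sup_{\zeta\in\Lambda_1^*}\zeta\cdot d$ if $\zeta\cdot d\le0$ on $\Lambda_0^*$, and $V^\uparrow(w_0;d)=+\infty$ otherwise.

(4) If the A-constraint qualification holds at every point of $M(w_0)$, then $V$ is directionally Lipschitz at $w_0$.

**Proof** (1) Choose $x_l\in M(w_l)$. Every cluster point of this sequence belongs to $M(w_0)$, and the multiplier conditions pass to the limit.

(2) A vector $\xi$ is *hypertangent* if $z+\tau\xi'\in E$ for all $z\in E$ near $z_0$, all $\xi'$ near $\xi$ and all small $\tau>0$. The vector $(d,\beta)$ is hypertangent exactly when $V^\circ(w_0;d)<\beta$. We claim that

$$\xi\text{ is hypertangent}\iff E\text{ is thick at }z_0\text{ and }\nu\cdot\xi<0\text{ for all }\nu\in\mathcal N. \tag{7}$$

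Let $\xi$ be hypertangent. Thickness is immediate. By Step 3 above, $\nu(w)$ is a Fréchet normal at $(w,V(w))$. When this point is near $z_0$, we get $\nu(w)\cdot\xi'\le0$ for all $\xi'$ in a fixed ball about $\xi$. Passing to the limit gives $\nu\cdot\xi<0$ on $\mathcal N$.

Conversely, assume the right side of (7). At almost every $(w,c)\in\partial^*E\cap O$ the outer normal equals $\nu(w)$, since the deleted sets correspond to an $\mathcal H^k$-null part of $\Gamma$. Also, $(w,c)\to z_0$ in $E$ implies $V(w)\to V(w_0)$, by lower semicontinuity. So there is a ball about $z_0$ in which $\xi'\cdot D1_E\ge0$ for all $\xi'$ near $\xi$.

In a smaller ball, for small $\tau>0$, it follows that $1_E(z+\tau\xi')\ge1_E(z)$ for almost every $z$. Since $E$ is closed, the translation by $\tau\xi'$ sends every interior point of $E$ in that ball into $E$. By thickness it does so for every point of $E$ near $z_0$. This proves (7).

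Suppose that $\zeta\cdot d<0$ for all nonzero $\zeta\in\Lambda_0^*$. By compactness of $\mathcal N$, there is a finite $\beta$ with $\nu\cdot(d,\beta)<0$ on $\mathcal N$. The infimum of these $\beta$ is $\sup_{\Lambda_1^*}\zeta\cdot d$. Thus (2) follows from (7).

(3) When a hypertangent exists, the hypertangents form the interior of $T_E$ [6, Theorem 2.4.8]. By (7), $T_E$ is then the polar of $\mathcal N$, and $0\notin\operatorname{co}\mathcal N$. So the convex cone generated by $\mathcal N$ is closed and equals $N_E$. Both formulas follow.

(4) We have $W(z_0)=0$, and the set of minimizers is $M(w_0)$. By Lemma 3.2(1), $W$ is Lipschitz near $z_0$. By (4) in the proof of Theorem 4.1, the vector $e$ is hypertangent. ■

**Remark** Parts (1), (3) and (4) contain Theorem 4.3 of [1], read for the parameter $(t,u)$. Theorem 4.1 of [1], read in the same way, follows by applying Theorem 4.2 to $f+|x-\bar x|^2$. This change makes $\bar x$ the only solution and preserves its multipliers. It does not decrease $V$, and it leaves $V(w_0)$ unchanged.

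**Example** Let $m=p=0$, let $C$ be the unit disc, and take

$$H=(x_1^2-x_2^2,\ 2x_1x_2),\qquad f=|x_1x_2|.$$

At $u=0$ we have $\Lambda_1=\Lambda_0=\mathbb R^2$, so the classical inclusion says nothing. For $0<|u|<1$ there is no nonzero singular multiplier. If also $u_2\ne0$, the only normal multiplier is $(0,\frac12\operatorname{sign}u_2)$. Delete the line $u_2=0$ from $G_1$ and the origin from $G_0$. Theorem 4.2 gives $\partial V(0)=\{0\}\times[-\frac12,\frac12]$, in agreement with $V(u)=|u_2|/2$.

The next result shows that integrability of $\ell$ off $\Sigma$ is necessary.

**Theorem 4.3** Let $m=p=0$, $r\ge1$, and let $K\subset\operatorname{int}C$ be compact. There is a 1-Lipschitz objective $f$ such that the total variation of $\min(V,1)$ is at least

$$c_r\int_{\{\ell<\infty\}}\ell\,du,$$

where $c_r>0$ depends only on $r$.

**Proof** Let $0<\ell(u)<\infty$. Choose $x_u\in Z(u)\cap K$ attaining $\ell(u)$. Then $J=\nabla H(x_u)$ has rank $r$, and its pseudoinverse $J^+$ has norm $\ell(u)$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. For small $\rho\le1$ put

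$$D_\rho=-H(x_u+\rho\mathbb B),\qquad V_\rho(u')=-\big(\rho-\operatorname{dist}(x_u,Z(u'))\big)^+ .$$

By the implicit function theorem, $\rho^{-1}\operatorname{dist}(x_u,Z(u+\rho y))\to|J^+y|$ locally uniformly as $\rho\to0$. Also, $D_\rho$ lies between the ellipsoids $u+(1\pm o(1))\rho J\mathbb B$.

Let $Q_\rho$ be the interior of $u+\frac\rho2J\mathbb B$. Lower semicontinuity of the variation gives

$$\liminf_{\rho\to0}\rho^{-r}|DV_\rho|(Q_\rho)\ge\int_{\frac12J\mathbb B}\big|\nabla|J^+y|\big|\,dy\ge c_r'\,\ell(u)\operatorname{vol}(J\mathbb B).$$

The last inequality follows by differentiating in the direction of the smallest singular value of $J$. By upper semicontinuity, $\ell\le2\ell(u)$ on $D_\rho$ for small $\rho$. Hence, for all small $\rho$,

$$|DV_\rho|(Q_\rho)\ge c_r\int_{D_\rho}\ell\,du'. \tag{8}$$

The compact sets $D_\rho$ shrink regularly to $u$. By Vitali's theorem [22, Chapter IV, §3], countably many disjoint sets $D_l$ satisfying (8) cover almost all of $\{0<\ell<\infty\}$. Let $x_l$ and $\rho_l$ be the corresponding centres and radii, and put

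$$f(x)=-\sup_l\,(\rho_l-|x-x_l|)^+ .$$

This function is 1-Lipschitz. For $u'\in D_l$, the set $Z(u')$ meets only the $l$-th ball, so $V(u')$ equals the corresponding $V_{\rho_l}(u')$. Summing (8) proves the theorem. ■

Finally, we determine how far analyticity in Corollary 4.1(1) can be relaxed within the Denjoy–Carleman scale. Let $1\le a_0\le a_1\le\cdots$, with $a_i/i!$ log-convex. The class $\mathcal C(a_i)$ consists of the smooth maps that satisfy $|\partial^\alpha H|\le L^{|\alpha|+1}a_{|\alpha|}$ on each compact set, for some $L$. It is quasianalytic exactly when $\sum a_i/a_{i+1}=\infty$.

**Theorem 4.4** Let $C=[-1,1]^n$.

(1) If $\mathcal C(a_i)$ is quasianalytic, the conclusions of Theorem 4.1 hold for every $H\in\mathcal C(a_i)$, all locally Lipschitz $f,g_i$, all bounded open $U$ and every truncation level.

(2) If it is not quasianalytic and $n>r\ge1$, there are $H\in\mathcal C(a_i)$ and a Lipschitz $f$, with $m=p=0$, for which $\min(V,1)$ is not of locally bounded variation.

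**Proof** (1) By Rolin, Speissegger and Wilkie [23], the restrictions to compact cubes of the functions in the class are definable in an o-minimal structure. Apply Theorem 2.1.

(2) Place non-overlapping squares of sides $\rho_l=1/(2l)$ in $[-\frac12,\frac12]^2$, putting those with $2^i\le l<2^{i+1}$ in one row. Let $y^l$ be their centres. Let $\psi_l$ equal $2+(x_1-y^l_1)/\rho_l$ on the concentric square of side $\rho_l/2$, and $0$ elsewhere.

Apply [24, Theorem 1.3.5] to the sequence $\delta,\ \min(\delta,a_0/a_1),\ \min(\delta,a_1/a_2),\dots$, whose sum tends to $0$ with $\delta$. Centring the resulting function and taking products, we get even functions $\beta_l$ on $\mathbb R^2$ with integral $1$ and support in $[-\rho_l/8,\rho_l/8]^2$, such that

$$|\partial^\alpha\beta_l|\le L_l2^{|\alpha|}a_{|\alpha|}.$$

Choose $\varepsilon_l>0$ with $\varepsilon_lL_l\le2^{-l}$ and $\varepsilon_{l+1}\le\varepsilon_l/2$. Then $h=\sum_l\varepsilon_l\,\psi_l*\beta_l$ belongs to the class.

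On the concentric square of side $\rho_l/4$, the function $h$ is affine with slope $\varepsilon_l/\rho_l$. Its values there fill $\varepsilon_l[\frac{15}8,\frac{17}8]$, and these intervals are disjoint. Take $H=(h(x_1,x_2),x_3,\dots,x_{r+1})$ and $K=[-\frac12,\frac12]^n$. Since $\sigma\le|\nabla h|$,

$$\int\ell\,du\ge\sum_l\frac{\rho_l}{\varepsilon_l}\cdot\frac{\varepsilon_l}{4}=\infty .$$

By Sard's theorem, $\ell$ is finite almost everywhere. Theorem 4.3 supplies the required $f$. As $\min(V,1)$ is constant outside a compact set, its variation is not locally finite. ■

**Remark** Theorem 4.4(2) shows that the exceptional set of matrices in Corollary 4.1(2) can be nonempty, even for $C^\infty$ equality constraints. We have not shown that (I2) and (I3) are necessary, nor that $C^{1,1}$ is the least smoothness sufficient for Theorem 2.2.
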